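# Dependent Competing Risks via Ordinary Differential Equations: Identification and Efficient Estimation from a Switching Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary differential equation (ODE) models for survival data are usually fitted under independent censoring. We let each of $K$ competing times, such as an event time and a dependent censoring time, follow a separable ODE model with an unspecified rate function, and we join the times by an unspecified smooth copula. One binary exposure then identifies the rates up to scale, and identifies the dependence on the region that the exposure can reach. The exposure must be exogenous, must switch on and off at random times, and must have effects on the $K$ rates that are linearly independent on every initial time interval. Neither proportional hazards nor a covariate excluded from some risk is needed. The proof uses an adjoint sensitivity identity in which the copula does not appear.

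For estimation we assume a quantitative rank condition, sufficiently many derivatives with known bounds, and a design that allows $2K+1$ switches. The maximum likelihood estimator of the rates then converges uniformly at a nearly parametric rate. A one-step correction gives root-$n$, asymptotically normal and efficient estimators of contrasts of the log rates away from time zero. If the dependence comes from bounded frailties with an arbitrary joint law, the net survival curves are also estimated at a nearly parametric rate.

## 1 Introduction

Follow-up often ends for reasons related to the event under study. Sicker patients may leave a trial early, receive a transplant, or die of another cause. Tsiatis (1975) showed that the time and cause of the first event cannot reveal such dependence, since a model with independent times fits them equally well. The usual remedies fix the copula or its family, impose proportional hazards or another regression form, or require a covariate that is excluded from one of the risks.

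Tang, He, Xu and Zhu (2020) describe a cumulative hazard by an ODE. Their framework admits time-dependent covariates, and their main class of models is separable: the hazard is a function of time and covariates, multiplied by an unknown function of the cumulative hazard. They obtain efficient estimators under conditionally independent censoring, and they use adjoint sensitivity analysis to compute gradients.

We show that adjoint sensitivity can also replace the independence assumption. When an exposure switches at random times, the sensitivity of present survival to a past switching time is observable. In a separable system, the adjoint state is the vector of observed cause-specific hazards divided by the unknown rates. The sensitivity formula is therefore an equation for the rates whose coefficients are all observable. We draw three consequences.

- **Identification.** Two episodes of an exogenous binary exposure, at random times, identify all rates up to scale under any smooth copula (Theorem 1). The rank condition is that the effects of the exposure on the different rates be linearly independent on every initial time interval. For arbitrarily correlated frailties and at least $\max(4,K)$ switches, the joint law of the latent times is identified over the follow-up period.
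- **Efficient estimation.** Under high but finite smoothness, a quantitative rank condition and at least $2K+1$ possible switches, the rates are estimated uniformly at a nearly parametric rate (Theorem 2). Contrasts of the log rates away from time zero are estimated efficiently at the root-$n$ rate (Theorem 3). They include the individual-level log hazard ratio averaged over a time window. Positivity of the information is proved rather than assumed.
- **Net survival.** Suppose in addition that the dependence comes from frailties with a known bound. Then the survival curve with the other risks removed is estimated at a nearly parametric rate, simultaneously for all exposure paths (Theorem 4).

Section 2 presents the model and its identification, Section 3 the estimators, and Section 4 their properties. Section 5 discusses limitations. All proofs are in the Supplemental Material.

## 2 The ODE Framework

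Let there be $K\ge2$ risks, baseline covariates $W\in[0,1]^d$ with $d\ge0$, and an exposure $X(t)\in\{0,1\}$ on $[0,\tau]$. The exposure is left-continuous, starts at $0$, and switches finitely often. Products and quotients of vectors are componentwise, and a dot denotes the inner product.

An unknown rate function $r=(r_1,\dots,r_K)$ with positive components drives the system
$$R'(t)=r(t,X(t),W),\qquad R(0)=0. \tag{1}$$
The latent time $T_k$ is the time at which $R_k$ reaches a positive random threshold $E_k$. The thresholds have an unknown joint survival function $\exp\{-\Psi(u,w)\}$ given $W=w$.

Dependent censoring is one of the $K$ risks, and there is also an administrative censoring time $C\le\tau$. We observe $W$, the time $Y=\min(T_1,\dots,T_K,C)$, the counting processes $N_k(t)=1\{T_k=Y\le t\}$, and the path of $X$ up to $Y$. We make two assumptions on the design.

**(D1)** Given $W$, the thresholds are independent of $(X(\cdot),C)$.

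**(D2)** There is an integer $J$ such that the following holds for $j=0,\dots,J$. On the event that $C=\tau$ and $X$ switches exactly $j$ times, the law of the switching times and $W$ dominates a positive multiple of Lebesgue measure on $\{0<s_1<\dots<s_j<\tau\}\times[0,1]^d$.

For example, (D2) holds for every $J$ if the density of $W$ and $P(C=\tau\mid X,W)$ are bounded away from zero, and the switching intensities are bounded away from zero and infinity. The law of the design need not be known or smooth.

We usually omit $w$ from the notation. By (D1),
$$P(T_1>t_1,\dots,T_K>t_K\mid X,W)=\exp\{-\Psi(R_1(t_1),\dots,R_K(t_K))\}. \tag{2}$$
Write $q=\nabla_u\Psi$ and $H=\nabla_u^2\Psi$. Differentiating (2) on the diagonal gives the vector of cause-specific hazards and the all-cause cumulative hazard:
$$\lambda(t)=r(t,X(t))\,q(R(t)),\qquad \Lambda(t)=\int_0^t\sum_k\lambda_k(s)\,ds=\Psi(R(t)). \tag{3}$$

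### 2.1 Copula models and frailty models

Suppose the cumulative hazard $\Psi_k$ of $E_k$ has a positive derivative. Then the marginal cumulative hazard $\Lambda_k^*$ of $T_k$ solves
$$(\Lambda_k^*)'(t)=r_k(t,X(t))\,g_k(\Lambda_k^*(t)),\qquad g_k=\Psi_k'\circ\Psi_k^{-1}.$$
This is the separable ODE of Tang et al. (2020, Remarks 3 and 5), with both factors unspecified. It contains the Cox, time-varying Cox, accelerated failure time and transformation models. Equation (2) joins $K$ such models by a copula that may depend on $W$ but not on the exposure path.

In a *frailty model*, the latent times are independent given a positive random vector $U$, with hazards $U_kr_k(t,X(t))$. This is the case $e^{-\Psi(u)}=\mathrm E\,e^{-u\cdot U}$. The components of $U$ may have any joint law. Here $r_k(t,1)/r_k(t,0)$ is the hazard ratio for an individual, free of the selection that affects hazard ratios among survivors.

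### 2.2 Adjoint sensitivity and identifiability

The history at time $t$ is $Z(t)=(s_1,\dots,s_j,t,W)$, where the $s_i$ are the switching times before $t$. It lies in
$$D_j=\{0\le s_1\le\dots\le s_j\le t\le\tau\}\times[0,1]^d,$$
and the current exposure is $x=j\bmod 2$. Put
$$A_x(t)=\int_0^tr(s,x)\,ds,\qquad b(t)=r(t,1)-r(t,0).$$
For $z\in D_j$, the solution of (1) is
$$R(z)=A_x(t)+\sum_{i=1}^j(-1)^i\int_0^{s_i}b(s)\,ds. \tag{4}$$
We regard $\lambda$ and $\Lambda$ as functions of $z$ too. The *reachable set* is $\mathcal R=\{(R(z),w):z\in D_J\}$. It includes the states reached with fewer than $J$ switches, because extra switches can be placed at time $t$.

**Proposition 1.** *If $r$ is continuous and $\Psi$ is continuously differentiable, then on $D_j$*
$$\frac{\partial\Lambda(z)}{\partial s_i}=(-1)^i\sum_{k=1}^K\lambda_k(z)\,\frac{b_k(s_i)}{r_k(t,x)},\qquad i=1,\dots,j. \tag{5}$$

The data determine $\Lambda$ and $\lambda$, and $\Psi$ has dropped out of (5).

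The next theorem is stated without $W$, and applies conditionally on $W$ when it is present. Call $(r,\Psi)$ *admissible* if:

- $r$ is positive, integrable and continuously differentiable on $(0,\tau]$;
- $\Psi$ is twice continuously differentiable on $(0,\infty)^K$, with positive first derivatives;
- $b_1,\dots,b_K$ are linearly independent on $(0,t]$ for every $t>0$.

**Theorem 1 (Identification).** *Assume (D1), and (D2) with $J\ge4$. If two admissible pairs $(r,\Psi)$ and $(\tilde r,\tilde\Psi)$ give the same law of the data, then for some $\kappa\in(0,\infty)^K$*
$$\tilde r=\kappa r,\qquad \tilde\Psi(\kappa u)=\Psi(u)\quad\text{for }u\in\mathcal R.$$
*If both are frailty models and also $J\ge K$, then $\kappa\tilde U$ and $U$ have the same law. In that case (2) is identified on $[0,\tau]^K$ for every exposure path.*

The factors $\kappa_k$ only change the units of the thresholds. No moment of the frailties is required. Nothing is assumed about the rank of $H$, so independent risks and a shared frailty are both covered.

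**Remark 1.** Take $K=2$ and $r_k=\alpha_k(t)e^{\beta_kx}$ with analytic $\alpha_k$. The rank condition holds exactly when $\beta_1\beta_2\ne0$ and $\alpha_1/\alpha_2$ is not constant. The exposure may even have the same hazard ratio for both risks.

**Remark 2.** Neither switching nor the rank condition can simply be omitted. If exposures are constant in time, then $\tilde r=\lambda$ and $\tilde\Psi(u)=\sum_ku_k$ reproduce the data. If $r_1=\dots=r_K$, then under any design the data are reproduced by the same rates and $\tilde\Psi(u)=\sum_k\int_0^{u_k}q_k(y,\dots,y)\,dy$. Both alternatives have independent risks.

### 2.3 Related results and their limitations

Zheng and Klein (1995) recover the margins when the copula is known. Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024) estimate a parametric copula under parametric or semiparametric margins. Hiabu, Lo and Wilke (2025) use exclusion restrictions within a parametric Archimedean family. Tedesco (2026) identifies an unspecified Archimedean copula from one excluded covariate, and proves asymptotic normality when its link is finite-dimensional. Shih, Lo and Wilke (2026) allow a general copula and identify ratios of effects of excluded covariates.

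The threshold representation (2) goes back to Heckman and Honoré (1989). They take each $R_k$ to be a function of time multiplied by a function of fixed covariates, and the latter functions must vary over a $K$-dimensional set. Abbring and van den Berg (2003) weaken the support condition for frailty models, and Fermanian (2003) studies kernel estimation. Lee (2006) treats linear transformation models for the latent times. All of these restrict how time and covariates interact.

The closest antecedents for removing that restriction concern a single risk. Brinch (2007) and Ruf and Wolter (2020) identify a scalar frailty model from time-varying covariates without proportional hazards. Reading a hazard ratio from the jump at a switch is an older idea; see Heckman and Taber (1994). With one risk, survival is a monotone function of the scalar state, so subjects can be matched on their state by matching on survival. With several dependent risks this fails, and (5) takes its place. To our knowledge, neither identification nor root-$n$ estimation has been established with both the rates and the copula unspecified and no excluded covariate.

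## 3 Maximum Likelihood Estimation

We observe $n$ independent subjects. Let $\gamma=\log r$ and $\theta=(\gamma,\Psi)$. We fix the units of the thresholds by $\gamma(0,0,w)=0$.

Choose constants $L,M$ and integers $l<m$, and put $\mathcal U=[0,\tau e^L]^K$. Let $\mathcal H$ be the Hilbert space of pairs $(\gamma,\Psi)$ satisfying $\gamma(0,0,w)=0$ and $\Psi(0,w)=0$, whose components lie in the $L_2$-Sobolev spaces of order $m+K+d+1$. Here $\Psi$ is defined on $\mathcal U\times[0,1]^d$. By Sobolev embedding, a bounded set in $\mathcal H$ gives relatively compact sets of functions $\gamma$ and $q$ in $C^m$.

The parameter set $\Theta\subset\mathcal H$ is defined by
$$|\gamma_k|\le L,\qquad \|\theta\|_{\mathcal H}\le M,\qquad q_k\ge M^{-1},\qquad \min_{|c|=1}\sum_{i=0}^l\{c\cdot\partial_t^ib(t,w)\}^2\ge M^{-1}, \tag{6}$$
with the pointwise bounds holding everywhere. The last bound is the controllability rank condition of Silverman and Meadows (1967) for system (1). If $b$ is analytic and its components are linearly independent for each $w$, it holds for some $l$ and $M$.

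Every $\theta\in\Theta$ defines hazards $\lambda_\theta$ through (3). Let $\hat\theta$ maximize over $\Theta$ the sample mean of
$$\ell(\theta)=\sum_k\Big\{\int\log\lambda_{\theta,k}(Z(t))\,dN_k(t)-\int_0^Y\lambda_{\theta,k}(Z(t))\,dt\Big\}.$$
A maximizer exists by compactness.

**Contrasts.** Fix $t_1\in(0,\tau)$ and a nonzero, square-integrable, $\mathbb R^K$-valued weight $a$. We consider
$$\beta(\theta)=\sum_{x=0}^1\int\!\!\int_{t_1}^\tau a(t,x,w)\cdot\gamma(t,x,w)\,dt\,dw,\qquad\text{where }\sum_{x=0}^1\int_{t_1}^\tau a(t,x,w)\,dt=0\text{ for all }w. \tag{7}$$
Examples are the average of $\log\{r_k(t,1)/r_k(t,0)\}$ over a window, its change between two windows, and the change in the average log baseline rate.

For a direction $h=(v,\phi)\in\mathcal H$, forward sensitivity analysis gives the derivative of $\log\lambda_\theta$:
$$S_\theta h=v(t,x)+\frac{\nabla\phi(R)+H(R)\dot R}{q(R)},\qquad \dot R(t)=\int_0^t(rv)(s,X(s))\,ds. \tag{8}$$
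Split the sample into two halves and proceed as follows.

1. Compute $\hat\theta$ on one half. Let $I_n(h,g)$ be the mean over that half of $\sum_k\int(S_{\hat\theta}h)_k(S_{\hat\theta}g)_k\,dN_k$.
2. Find the unique $\hat h\in\mathcal H$ satisfying
$$I_n(\hat h,g)+n^{-1}\langle\hat h,g\rangle_{\mathcal H}=\beta(g)\quad\text{for all }g\in\mathcal H, \tag{9}$$
and put $\hat f=S_{\hat\theta}\hat h$.
3. For each subject in the other half, compute $V=\sum_k\{\int\hat f_k\,dN_k-\int_0^Y\hat f_k\lambda_{\hat\theta,k}\,dt\}$.

Then exchange the halves. Let $\hat\beta$ be the mean of $\beta(\hat\theta)+V$ over all subjects, and $\hat\sigma^2$ the mean of $V^2$. This construction combines sample splitting (Schick, 1986) with a regularized Riesz representer (Hirshberg and Wager, 2021; Chernozhukov, Newey and Singh, 2022).

**Net survival.** Suppose the model is a frailty model with $U\in(0,\bar U]^K$ for a known $\bar U$. For a probability measure $G$ on $[0,\bar U]^K$, let $\mathcal L_G$ be its Laplace transform. For each $w$, let $\hat G_w$ minimize
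$$\sup_z\big|\mathcal L_G(R_{\hat\theta}(z))-e^{-\Lambda_{\hat\theta}(z)}\big|,$$
where $z$ ranges over the points of $D_J$ with covariate value $w$. We estimate (2) by
$$\mathcal L_{\hat G_w}\big(R_{\hat\theta,1}(t_1),\dots,R_{\hat\theta,K}(t_K)\big). \tag{10}$$
Setting all but one of the times to zero gives a net survival curve.

## 4 Theoretical Properties

Let $\theta_0$ be the true parameter. From now on $\mathcal R$ is its reachable set. We assume the following conditions.

**(C1)** Conditions (D1) and (D2) hold with $J\ge2K+1$.

**(C2)** The parameter $\theta_0$ lies in $\mathcal H$ and satisfies (6) with strict inequalities.

**(C3)** Almost surely, $(R(t),W)\in\mathcal R$ for all $t\le C$.

Condition (C2) requires smoothness of $\Psi_0$ up to the origin. For frailty models, this amounts to finitely many moment conditions and smooth dependence on $w$. Condition (C3) is automatic if at most $J$ switches occur, or if follow-up is stopped at the next switch. If (D2) holds for every $J$, then (C3) holds once $J$ is large enough; see Section S6.

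Below, $m_0$ and $a_0$ are finite constants that depend only on $K,d,l$ and $J$.

**Theorem 2 (Convergence rate).** *Under (C1)–(C2) with $m\ge m_0$,*
$$\|\hat\gamma-\gamma_0\|_\infty+\sup_{\mathcal R}\big(|\hat\Psi-\Psi_0|+|\hat q-q_0|\big)=O_p(n^{-1/2+a_0/m}).$$

For infinitely smooth parameters, every exponent below $1/2$ can therefore be attained.

For vector functions of the history, define
$$\langle f,g\rangle=\sum_k\mathrm E\int_0^Yf_k(Z(t))\,g_k(Z(t))\,\lambda_{0,k}(Z(t))\,dt,$$
with norm $\|\cdot\|$. Write $S=S_{\theta_0}$ and $dM_k=dN_k-1\{t\le Y\}\lambda_{0,k}\,dt$.

**Theorem 3 (Asymptotic normality and efficiency).** *Assume (C1)–(C3) with $m\ge m_0$, and let $\beta$ have the form (7). There is a unique $f^*$ in the closure of $S\mathcal H$ such that $\beta(h)=\langle f^*,Sh\rangle$ for all $h\in\mathcal H$. Moreover, $\sigma^2=\|f^*\|^2$ is finite and positive, and*
$$\sqrt n\{\hat\beta-\beta(\theta_0)\}=\frac1{\sqrt n}\sum_{i=1}^n\sum_k\int f_k^*\,dM_{ik}+o_p(1)\ \to_d\ N(0,\sigma^2),\qquad\hat\sigma^2\to_p\sigma^2.$$
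*The estimator is regular and semiparametrically efficient in the model $\Theta$, whether or not the law of the design is known.*

Thus $\hat\beta\pm1.96\,\hat\sigma/\sqrt n$ is an asymptotic 95% confidence interval, with no parametric form imposed on the dependence between the event and censoring.

**Remark 3.** The set $\Theta$ does not require $e^{-\Psi}$ to be a joint survival function. Adding this requirement leaves the efficiency bound unchanged if $\Psi_0$ is smooth on the closed orthant and the thresholds have a positive density there (Section S6).

**Theorem 4 (Net survival).** *Assume (C1)–(C2) with $m\ge m_0$, and suppose the true model is a frailty model with $U\in(0,\bar U]^K$. Then (10) differs from (2) by $O_p(n^{-1/2+a_0/m})$, uniformly over $(t_1,\dots,t_K)\in[0,\tau]^K$, over $w$, and over all measurable exposure paths.*

Net survival depends on $\Psi$ along the coordinate axes, which meet $\mathcal R$ only at the origin. The frailty assumption supplies the extrapolation from $\mathcal R$ to the axes. Theorems 2 and 3 do not use it.

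## 5 Discussion

The identifying restriction is the ODE itself. Past exposure acts only through the accumulated state $R$, so in a frailty model it has no carry-over effect on an individual's current hazard. This restriction and exogeneity replace the usual assumptions on the copula and the regression form. They are most plausible when a short-acting exposure is randomized repeatedly or driven by external conditions.

Within the model, independent censoring becomes refutable. It forces the off-diagonal entries of $H$ to vanish, and Theorem 1 identifies these entries, up to scale, in the interior of $\mathcal R$.

The results have several limits. We have not optimized $m_0$, and the value produced by the proofs is large. The estimators use known bounds in (6) and a global maximizer of a nonconvex likelihood, and we report no numerical study. The asymptotics are for a fixed parameter, and precision may be poor when the rank condition nearly fails. Designs with a single switch, and exposures that respond to the unobserved thresholds, are not covered.

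# Supplemental Material

## S1 Proof of Proposition 1 and Theorem 1

**Proof of Proposition 1.** By (4), $\partial R/\partial s_i=(-1)^ib(s_i)$. Hence $\partial\Lambda/\partial s_i=(-1)^ib(s_i)\cdot q(R)$. By (3), $q(R)=\lambda/r(t,x)$. ∎

We next compare two models, marking the second with a tilde. Define
$$\rho(t)=\frac{r(t,0)}{\tilde r(t,0)},\qquad e(s,t)=b(s)-\rho(t)\tilde b(s),\qquad F_i(z)=q(R(z))\cdot e(s_i,t)\quad(z\in D_4).$$
Subtract the two versions of (5), and use $\lambda/\tilde r(t,0)=\rho(t)q(R)$. This gives
$$F_i=(-1)^i\,\partial_{s_i}(\Lambda-\tilde\Lambda)+\tilde b(s_i)\cdot\frac{\tilde\lambda-\lambda}{\tilde r(t,0)}. \tag{S1}$$

Take $s,s'\le t$, and consider the history with two exposure episodes of length zero at these times. If $s\le s'$, this is $z=(s,s,s',s',t)$, and we put $(i,i')=(2,4)$. Otherwise it is $z=(s',s',s,s,t)$, and we put $(i,i')=(4,2)$. In both cases $R(z)=A_0(t)$. Write $q_t$ and $H_t$ for $q$ and $H$ at that point. Differentiating the definition of $F_i$ at $z$ gives
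$$\partial_{s_{i'}}F_i=b(s')\cdot H_te(s,t), \tag{S2}$$
$$\partial_tF_i=r(t,0)\cdot H_te(s,t)-\{q_t\rho'(t)\}\cdot\tilde b(s). \tag{S3}$$
Finally, the histories $(t,t)\in D_1$ and $(t)\in D_0$ have the same state, so
$$\lambda(t,t)/\lambda(t)=r(t,1)/r(t,0). \tag{S4}$$

**Proof of Theorem 1.** The law of the data determines the compensators of the $N_k$. By (D2), $\lambda=\tilde\lambda$ almost everywhere on $D_j$ for $j\le J$. By continuity, equality holds at all histories with positive times. Integrating along a history gives $\Lambda=\tilde\Lambda$.

By (S1), $F_i$ and its first derivatives vanish. The vectors $b(s')$, $0<s'\le t$, span $\mathbb R^K$, so (S2) gives $H_te(s,t)=0$. The vectors $\tilde b(s)$ also span $\mathbb R^K$, so (S3) gives $q_t\rho'(t)=0$. Since $q_t$ is positive, $\rho$ is constant. Put $\kappa=1/\rho$. By (S4), $\tilde r=\kappa r$ at both exposure levels. Thus $\tilde R=\kappa R$, and $\Lambda=\tilde\Lambda$ gives the assertion about $\Psi$.

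Now let $J\ge K$. There are times $0<s_1<\dots<s_K<\tau$ at which the $b(s_i)$ form a basis. By (4) and the inverse function theorem, $\mathcal R$ has nonempty interior. In frailty models, the Laplace transforms of $\kappa\tilde U$ and $U$ therefore agree on an open set. They are analytic on $(0,\infty)^K$, so they agree everywhere, and the two laws are equal. ∎

## S2 Lemmas

Assume (C1) and (C2). The letter $\eta$ denotes a number $a/m$, where $a$ depends only on $K,d,l,J$ and may increase from line to line. Constants in $\lesssim$ may depend on $m,L,M,\tau$ and the true law. They do not depend on $n$, $w$, or the varying parameter or direction.

Since $\lambda_0$ and the survival probability are bounded away from zero, (D2) gives
$$\|f\|_{L_2(D_j)}\lesssim\|f\|,\qquad j\le J. \tag{S5}$$
We use two Gagliardo–Nirenberg inequalities on a fixed convex body of dimension $p$. For $0<\varepsilon\le1$:

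- if $\|F\|_{C^m}\lesssim1$ and $\|F\|_{L_2}\lesssim\varepsilon$, then $\|F\|_{C^2}\lesssim\varepsilon^{1-(p+2)/m}$;
- if $\|F\|_{C^2}\lesssim1$ and $\|F\|_\infty\lesssim\varepsilon$, then $\|F\|_{C^1}\lesssim\varepsilon^{1/2}$.

**Lemma 1 (Spanning on short intervals).** *Uniformly over $\Theta$, every interval $I\subset[0,\tau]$ of length $y$ satisfies $\max_{s\in I}|c\cdot b(s)|\gtrsim y^l|c|$ for all $c\in\mathbb R^K$. Given $K$ such intervals, one can choose a point $s_i$ in each so that $|\det(b(s_1),\dots,b(s_K))|\gtrsim y^{Kl}$.*

*Proof.* Expand $c\cdot b$ to degree $l$ at an endpoint of $I$, and rescale $I$ to $[0,1]$. By (6), some coefficient of the Taylor polynomial has size $\gtrsim y^l|c|$. By equivalence of norms on polynomials of degree $l$, so does its maximum. The remainder is $O(y^{l+1}|c|)$. This proves the first claim for small $y$, and the general case follows by passing to a subinterval.

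For the second claim, choose the points successively. At each step, apply the first claim with a unit vector $c$ orthogonal to the vectors already chosen. ∎

**Lemma 2 (Rate for the observed hazards).** $\|\log\lambda_{\hat\theta}-\log\lambda_0\|=O_p(n^{-m/(2m+K+d)})$.

*Proof.* The functions $f=\log\lambda_\theta-\log\lambda_0$ are uniformly bounded, and each subject has at most one event. Hence
$$\mathrm E\{\ell(\theta_0)-\ell(\theta)\}=\sum_k\mathrm E\int_0^Y(e^{f_k}-1-f_k)\lambda_{0,k}\,dt\gtrsim\|f\|^2,\qquad \mathrm E\{\ell(\theta)-\ell(\theta_0)\}^2\lesssim\|f\|^2.$$
Also, $\ell(\theta)$ is bounded and is Lipschitz in $(\gamma,q)$ for the supremum norm.

We now use three results of van der Vaart and Wellner (1996). By their Theorem 2.7.1, the bracketing entropy of this class is $O(\varepsilon^{-2\nu})$, where $\nu=(K+d)/(2m)<1$. By their Lemma 3.4.2, the expected modulus of the empirical process on $\{\|f\|\le\delta\}$ is $O(\delta^{1-\nu}+n^{-1/2}\delta^{-2\nu})$. These bounds hold on all of $\Theta$, so their Theorem 3.2.5 gives the rate $n^{-1/(2+2\nu)}$. ∎

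**Lemma 3 (Global stability).** *If $\tilde\theta\in\Theta$ and $\|\log\lambda_{\tilde\theta}-\log\lambda_0\|\le\varepsilon\le1$, then*
$$\|\tilde\gamma-\gamma_0\|_\infty+\sup_{\mathcal R}\big(|\tilde\Psi-\Psi_0|+|\tilde q-q_0|\big)\lesssim\varepsilon^{1-\eta}.$$

*Proof.* Use the notation of Section S1, with $\theta_0$ as the first model. The hazards and cumulative hazards are bounded in $C^m(D_j)$. By (S5) and interpolation, $\|\tilde\lambda-\lambda\|_{C^2(D_j)}\lesssim\varepsilon^{1-\eta}$ for $j\le J$. Integrating along histories and interpolating again gives the same bound for $\tilde\Lambda-\Lambda$. By (S1), $\|F_i\|_{C^1(D_4)}\lesssim\varepsilon^{1-\eta}$.

Apply Lemma 1 on $[0,t]$, first to $b$ in (S2) and then to $\tilde b$ in (S3). This yields
$$\sup_{s\le t}|H_te(s,t)|\lesssim t^{-l}\varepsilon^{1-\eta},\qquad|\rho'(t)|\lesssim t^{-2l}\varepsilon^{1-\eta}.$$

To control small $t$, put $y=\tau\varepsilon^{1/m}/2$. On $[0,2y]$, the function $\rho'$ is within $O(y^{m-1})$ of a polynomial of degree $m-2$. The maximum of this polynomial on $[0,y]$ is at most a constant times its maximum on $[y,2y]$. Therefore
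$$\|\rho'\|_\infty\lesssim y^{-2l}\varepsilon^{1-\eta}+y^{m-1}\lesssim\varepsilon^{1-\eta}.$$
The normalization gives $\rho(0)=(1,\dots,1)$. This proves the bound for $\tilde\gamma-\gamma_0$ at $x=0$, and (S4) extends it to $x=1$.

It follows that $|\tilde R-R|\lesssim\varepsilon^{1-\eta}$. On $D_J$ we then have
$$\tilde q(R)-q(R)=\tilde\lambda/\tilde r-\lambda/r+O(|\tilde R-R|),\qquad\tilde\Psi(R)-\Psi(R)=\tilde\Lambda-\Lambda+O(|\tilde R-R|),$$
which completes the proof. ∎

The reachable set may have cusps, so ordinary interpolation need not apply on it. The next lemma is a substitute. Put $\xi=1/\{4(Kl+1)\}$, which does not depend on $m$.

**Lemma 4 (Derivatives on the reachable set).** *If $\|F\|_{C^2(\mathcal U\times[0,1]^d)}\lesssim1$ and $\sup_{\mathcal R}|F|\lesssim\varepsilon\le1$, then $\sup_{\mathcal R}|\nabla_uF|\lesssim\varepsilon^{2\xi}$.*

*Proof.* Fix $w$. Interpolation applied to $F\circ R$ on the simplex of times gives $|b(s_i)\cdot\nabla F(R(z))|\lesssim\varepsilon^{1/2}$ for all $z\in D_J$ and $i\le J$.

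Take $z\in D_J$ and $0<y\le1$. By convexity, the simplex contains a coordinate cube with side comparable to $y$, within distance $O(y)$ of $z$. By Lemma 1, this cube contains a point $z'$ at which the first $K$ vectors $b(s_i')$ have determinant of size $\gtrsim y^{Kl}$. Hence $|\nabla F(R(z'))|\lesssim y^{-Kl}\varepsilon^{1/2}$, and
$$|\nabla F(R(z))|\lesssim y^{-Kl}\varepsilon^{1/2}+y.$$
Take $y=\varepsilon^{2\xi}$. ∎

**Lemma 5 (Positive information).** *Fix $t_1\in(0,\tau)$. For every $h=(v,\phi)\in\mathcal H$ there is a function $c(w)$ such that*
$$\sum_{x=0}^1\int\!\!\int_{t_1}^\tau|v(t,x,w)-c(w)|^2\,dt\,dw\lesssim\|Sh\|^2.$$
*Consequently $|\beta(h)|\lesssim\|Sh\|$.*

*Proof.* Let $\dot b$ and $\dot\Lambda$ denote derivatives at $\theta_0$ in the direction $h$. The function $\dot\Lambda$ is the integral of $\lambda_0\cdot Sh$ along the history. The Cauchy–Schwarz inequality, Fubini's theorem and (S5) give
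$$\|\dot\Lambda\|_{L_2(D_j)}+\|Sh\|_{L_2(D_j)}\lesssim\|Sh\|,\qquad j\le J. \tag{S6}$$
Differentiating (5) in the direction $h$ gives
$$(-1)^i\partial_{s_i}\dot\Lambda=\dot b(s_i)\cdot q(R)+\{b(s_i)q(R)\}\cdot\{Sh-v(t,x)\}. \tag{S7}$$

Fix $t^*\in[t_1,\tau]$ and $w^*$. By Lemma 1, we can choose $0<s_1^*<\dots<s_{2K}^*<t^*$ so that the first $K$ vectors $b(s_i^*,w^*)$ form a basis, and so do the last $K$. Write $\mathbf s=(s_1,\dots,s_K)$ and $\mathbf s'=(s_{K+1},\dots,s_{2K})$. Near $(\mathbf s^*,w^*)$, the matrix $\{b_k(s_i)q_k(R)\}_{i,k\le K}$ is invertible. Solving the first $K$ equations (S7) gives
$$v(t,x)=\mu_h(\mathbf s,R)+Sh+\sum_{i=1}^K\omega_i(\mathbf s,R)\,\partial_{s_i}\dot\Lambda. \tag{S8}$$
The vectors $\omega_i$ are continuously differentiable and do not depend on $h$. The term $\mu_h$ depends on the history only through $(\mathbf s,R,w)$.

We shall average (S8) so that $(\mathbf s,R)$ has the same distribution for all nearby $t$ and both values of $x$. For a small $\delta>0$, let $I=(t^*-\delta,t^*+\delta)\cap[0,\tau]$. For $t\in I$, use the histories $(\mathbf s,\mathbf s',t)$ when $x=0$. When $x=1$, use $(\mathbf s,\mathbf s',y,t)$ with $y\in[t^*-2\delta,t^*-\delta]$. These need at most $2K+1$ switches.

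By (4), in both cases $R$ is the sum of $\sum_{i=K+1}^{2K}(-1)^i\int_0^{s_i}b$ and a shift that does not depend on $\mathbf s'$. The first term is a local diffeomorphism in $\mathbf s'$. The two shifts have a common limit as $\delta\to0$ and $(\mathbf s,w)\to(\mathbf s^*,w^*)$. By the inverse function theorem, there are a small neighborhood $\mathcal N$ of $\mathbf s'^*$ and a fixed ball $B$ with the following property. For small $\delta$, for $(\mathbf s,w)$ near $(\mathbf s^*,w^*)$, and for all the above $x,y,t$, the map $\mathbf s'\mapsto R$ is a diffeomorphism of $\mathcal N$ onto a set containing $B$.

Choose a smooth probability density $\chi(\mathbf s,R)$ with compact support, on which $\mathbf s$ is near $\mathbf s^*$ and $R\in B$. Define
$$\pi(z)=\chi(\mathbf s,R(z))\,\Big|\det\frac{\partial R}{\partial\mathbf s'}\Big|\,1\{\mathbf s'\in\mathcal N\},$$
multiplied by the uniform density of $y$ when $x=1$. For each $(t,x,w)$, this is a probability density in the switching times, and under it $(\mathbf s,R)$ has density $\chi$.

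Integrate (S8) against $\pi$, and integrate by parts in $s_1,\dots,s_K$. With $c(w)=\int\mu_h\chi$, we obtain
$$v(t,x,w)-c(w)=\int\pi\,Sh-\sum_{i=1}^K\int\partial_{s_i}(\pi\omega_i)\,\dot\Lambda.$$
The weights on the right are bounded and do not depend on $h$. By (S6), the required inequality holds for $t\in I$ and $w$ near $w^*$.

For fixed $w^*$, cover $[t_1,\tau]$ by finitely many overlapping intervals $I$, and intersect the corresponding neighborhoods of $w^*$. The functions $c(w)$ from overlapping intervals differ by $O(\|Sh\|)$ in $L_2$, so one of them serves for all of $[t_1,\tau]$. A finite cover of $[0,1]^d$ proves the inequality. The last assertion follows because (7) annihilates functions of $w$ alone. ∎

## S3 Proof of Theorem 2

Lemma 2 gives $\|\log\lambda_{\hat\theta}-\log\lambda_0\|=O_p(n^{-1/2+\eta})$. Apply Lemma 3 with $\tilde\theta=\hat\theta$. ∎

## S4 Proof of Theorem 3

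Lemma 5 and the Riesz representation theorem give the existence and uniqueness of $f^*$. Since $a\ne0$, the functional $\beta$ is nonzero, so $\sigma>0$.

Equip $\mathcal H$ with the Hilbert norm
$$\|h\|_n^2=\|Sh\|^2+n^{-1}\|h\|_{\mathcal H}^2.$$
For functions of the history, $\|\cdot\|_\infty$ is the supremum over histories whose true state lies in $\mathcal R$. By (C3), these include almost all observed histories. We take $m_0$ large enough that every $\eta$ below is smaller than $\xi$. Consider one assignment of the two halves.

*Step 1: bounds on directions.* Let $h=(v,\phi)$ satisfy $\|h\|_n\le1$, so that $\|h\|_{\mathcal H}\le n^{1/2}$. By (C2), $\theta_0+h/n\in\Theta$ for large $n$. Taylor's formula gives
$$\log\lambda_{\theta_0+h/n}-\log\lambda_0=Sh/n+O(\|h/n\|_{\mathcal H}^2),$$
uniformly over histories. The norm of the right side is $O(1/n)$. Apply Lemma 3 and multiply by $n$. Then apply Lemma 4 to the components of $n^{-1/2}\nabla\phi$. Together with (8), this gives
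$$\|v\|_\infty+\sup_{\mathcal R}|\nabla\phi|+\|Sh\|_\infty\lesssim n^\eta,\qquad\sup_{\mathcal R}|\nabla^2\phi|\lesssim n^{1/2-\xi+\eta}. \tag{S9}$$

*Step 2: continuity of the score.* Let $\theta$ lie on the segment from $\theta_0$ to $\hat\theta$. It satisfies the first three bounds in (6). By Theorem 2, the differences
$$r_\theta-r_0,\qquad R_\theta-R_0,\qquad q_\theta(R_\theta)-q_0(R_0)$$
are uniformly $O_p(n^{-1/2+\eta})$. Lemma 4, applied to $\hat q-q_0$, gives $H_\theta(R_\theta)-H_0(R_0)=O_p(n^{-\xi+\eta})$. For $\|h\|_n\le1$, (S9) gives
$$|\nabla\phi(R_\theta)-\nabla\phi(R_0)|\lesssim|\nabla^2\phi(R_0)|\,|R_\theta-R_0|+\|h\|_{\mathcal H}|R_\theta-R_0|^2=O_p(n^{-\xi+\eta}).$$
Substituting in (8), we obtain, uniformly on the segment,
$$\sup_{\|h\|_n\le1}\|(S_\theta-S)h\|_\infty=O_p(n^{-\xi+\eta}). \tag{S10}$$

*Step 3: the information form.* We claim that
$$\sup_{\|h\|_n,\|g\|_n\le1}|I_n(h,g)-\langle Sh,Sg\rangle|=O_p(n^{-\xi+\eta}). \tag{S11}$$
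By (S9) and (S10), replacing $S_{\hat\theta}$ by $S$ in $I_n$ causes an error of this order. The resulting form is an average of independent forms with mean $\langle Sh,Sg\rangle$. Each has rank at most one. By (S9), each has Hilbert–Schmidt norm $O(n^\eta)$ with respect to $\|\cdot\|_n$. A variance calculation in that norm shows that the average is within $O_p(n^{-1/2+\eta})$ of its mean. This proves (S11).

*Step 4: the representer.* Let $h_n$ represent $\beta$ in the inner product of $\|\cdot\|_n$. Then $\|h_n\|_n\le\sigma$, and $h_n$ minimizes
$$\|Sh-f^*\|^2+n^{-1}\|h\|_{\mathcal H}^2.$$
The minimum tends to zero because $f^*$ lies in the closure of $S\mathcal H$. Equations (9) and (S11) give $\|\hat h-h_n\|_n=o_p(1)$. With (S10), it follows that
$$\|\hat h\|_n=O_p(1),\qquad\|\hat f-f^*\|=o_p(1),\qquad\|\hat h\|_{\mathcal H}=o_p(n^{1/2}). \tag{S12}$$

*Step 5: the bias.* Put $\delta=\theta_0-\hat\theta$. Then $\|\delta\|_{\mathcal H}\le2M$. By Theorem 2 and (8), both $\|S\delta\|_\infty$ and $\|\delta\|_n$ are $O_p(n^{-1/2+\eta})$. Since
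$$\log\lambda_0-\log\lambda_{\hat\theta}=\int_0^1S_{\hat\theta+y\delta}\,\delta\,dy,$$
(S10) gives, uniformly over histories,
$$1-\lambda_{\hat\theta}/\lambda_0=S\delta+O_p(n^{-1/2-\xi+\eta}).$$
Given the training half, the mean of $V$ is $\langle\hat f,1-\lambda_{\hat\theta}/\lambda_0\rangle$. By (S10)–(S12) and (9), it equals
$$\begin{aligned}\langle S\hat h,S\delta\rangle+o_p(n^{-1/2})&=I_n(\hat h,\delta)+o_p(n^{-1/2})\\&=\beta(\delta)-n^{-1}\langle\hat h,\delta\rangle_{\mathcal H}+o_p(n^{-1/2})\\&=\beta(\theta_0)-\beta(\hat\theta)+o_p(n^{-1/2}).\end{aligned}$$

*Step 6: the limit.* Let $V^*=\sum_k\int f_k^*\,dM_k$, which has mean zero and variance $\sigma^2$. We have
$$V-V^*=\sum_k\int(\hat f_k-f_k^*)\,dM_k+\sum_k\int_0^Y\hat f_k(\lambda_{0,k}-\lambda_{\hat\theta,k})\,dt.$$
By (S12) and Step 5, its second moment given the training half is $o_p(1)$. By Chebyshev's inequality, the average of $V-V^*$ over the other half equals its conditional mean up to $o_p(n^{-1/2})$. Combining this with Step 5 for both assignments proves the stated expansion. The same second-moment bound proves $\hat\sigma^2\to_p\sigma^2$.

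The submodel $\theta_0+\varepsilon h$ has score $\sum_k\int(Sh)_k\,dM_k$. Its covariance with $V^*$ is $\langle f^*,Sh\rangle=\beta(h)$, and $V^*$ lies in the closure of these scores. By (D1), $\mathrm E(V^*\mid W,X,C)=0$, so $V^*$ is orthogonal to all scores for the design. Thus $V^*$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

## S5 Proof of Theorem 4

We use polynomial extrapolation of analytic functions, as in Demanet and Townsend (2019).

Let $G_w$ be the true frailty law. By Theorem 2, its value of the criterion defining $\hat G_w$ is $O_p(n^{-1/2+\eta})$, uniformly in $w$. The same is then true of $\hat G_w$. The Laplace transforms are uniformly Lipschitz, so $F_w=\mathcal L_{\hat G_w}-\mathcal L_{G_w}$ satisfies
$$\sup_{(u,w)\in\mathcal R}|F_w(u)|=O_p(n^{-1/2+\eta}).$$
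By Lemma 1, the inverse function theorem and compactness in $w$, the section of $\mathcal R$ at $w$ contains a ball $B_w$ whose radius is bounded below.

Let $P_w$ be the Taylor polynomial of $F_w$ at zero of degree $p-1$. Since the frailties are bounded, $\sup_{\mathcal U}|F_w-P_w|\le2c_1^p/p!$ for a constant $c_1$.

Chebyshev's extremal inequality says that a polynomial of degree at most $p$ that is bounded by one on $[-1,1]$ is bounded by $(2y)^p$ on $[-y,y]$, for $y\ge1$. Applying it on lines through the center of $B_w$ gives $\sup_{\mathcal U}|P_w|\le c_2^p\sup_{B_w}|P_w|$ for a constant $c_2\ge2$. Hence
$$\sup_w\sup_{\mathcal U}|F_w|\le c_2^p\,O_p(n^{-1/2+\eta})+4(c_1c_2)^p/p!.$$
Take $p=\lceil\log n/(m\log c_2)\rceil$. Then $c_2^p\lesssim n^{1/m}$, and the second term decays faster than any power of $n$. The left side is therefore $O_p(n^{-1/2+\eta})$.

Finally, $|R_{\hat\theta}(t)-R_0(t)|\lesssim\|\hat\gamma-\gamma_0\|_\infty$ for every exposure path. Theorem 2 completes the proof. ∎

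## S6 Explanation of Condition (C3) and Remark 3

**Condition (C3).** We use the classical bang-bang argument. By (6) and uniform continuity, there is a fixed length such that, on any interval of that length and for any unit vector $c$, some derivative of $c\cdot b$ of order at most $l$ has no zero. By Rolle's theorem, the number of zeros of $c\cdot b$ in $[0,\tau]$ is at most some $N$, uniformly in $c$ and $w$.

Fix $w$, and let $\mathcal Z_t=\{\int_0^tx(s)b(s)\,ds:0\le x(\cdot)\le1\}$. These sets are compact and convex, and they increase continuously in $t$. For any exposure path, $u=R(t)-A_0(t)$ lies in $\mathcal Z_t$. Let $t'\le t$ be the first time at which $u\in\mathcal Z_{t'}$. Then $u$ is not an interior point of $\mathcal Z_{t'}$, so it maximizes some nonzero linear functional $c$ on that set.

It follows that $u$ is produced by the path that equals $1\{c\cdot b>0\}$ before $t'$ and zero afterwards. This path has at most $N+2$ switches. Thus (C3) holds for $J\ge N+2$.

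**Remark 3.** Given a direction $(v,\phi)$, extend $\phi$ to a compactly supported $C^K$ function on the closed orthant. The function $\exp(-\Psi_0-\varepsilon\phi)$ equals one at the origin and agrees with $\exp(-\Psi_0)$ outside a compact set. The true density is bounded away from zero on that set. Hence $(-1)^K\partial_1\cdots\partial_K\exp(-\Psi_0-\varepsilon\phi)$ is positive for small $|\varepsilon|$, and the perturbed function is a joint survival function. All submodels used in Step 6 remain available, so the efficiency bound is unchanged.
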